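# Stable anchored distances and constant-factor fitting of the multi-species coalescent to quartet frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the multi-species coalescent, a species tree with branch lengths predicts how often each quartet topology appears in gene trees. Sampling noise, gene tree error and model violations make observed frequencies deviate from these predictions. In this paper, we show that the model can be fitted to arbitrary frequencies within a constant factor of the optimum. The input is a frequency vector for every quartet of $n$ species, computed from $k$ gene trees. In time polynomial in $n$ and $k$, a deterministic algorithm returns a topology and internal branch lengths in $[0,\infty]$ whose total absolute error is at most $C$ times that of the best species tree. The constant $C$ is absolute, though large, and it cannot be brought arbitrarily close to one unless P = NP. For complete binary gene trees drawn from the coalescent and then arbitrarily corrupted on an expected fraction $\epsilon$ of their quartets, the fitted quartet probabilities have expected average error $O(\epsilon+k^{-1/2})$. This rate is optimal, and depends on neither $n$ nor the branch lengths. The main tool is a new anchored distance that is ultrametric under the model and stable under every perturbation of the frequencies.

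## 1 Introduction

Distance-based phylogenetics offers a guarantee that needs no assumptions about the data. For any input matrix, one can find in polynomial time a tree whose fit is within a constant factor of the best possible. This was proved for the maximum error by Agarwala et al. [1]. For the total error it was proved, after a long line of work including [2], by Cohen-Addad et al. [3]; see [4] for a better constant.

We know of no such guarantee for species trees under the multi-species coalescent [5]. In this model, a quartet whose internal path has length $\ell$ in coalescent units keeps its topology in a gene tree with probability $1-\frac23e^{-\ell}$. Each alternative has probability $\frac13e^{-\ell}$ [6]. MP-EST [7] and SNaQ [8] fit such probabilities to observed triple or quartet frequencies by heuristic search. ASTRAL [9] instead seeks the topology that agrees with the most quartets. That problem is NP-hard [10], and approximation results for quartet agreement [10, 11] concern topologies alone. Recovery theorems such as [12, 13] assume that the data follow the coalescent or a specified noise model.

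Sayyari and Mirarab [14] connected the two settings by *anchoring*. They showed that for two fixed leaves $u,v$, the matrix $-\ln p(ab.uv)$ is additive under the coalescent, and they based the method DISTIQUE on this fact. Related distances were developed in [15, 16]. Sayyari and Mirarab also reported two difficulties. First, long branches give frequencies near zero, and the smoothed logarithms can mislead the method even when all gene trees agree. Second, DISTIQUE was more sensitive to gene tree error than ASTRAL. They suggested that relying on the numerical predictions of the model may be the cause. This raises the question of whether an efficient method can use those predictions and still tolerate every distortion of them.

In this paper, we show that it can. Given any table of quartet frequencies, we compute a species tree, with branch lengths, whose total error is within a constant factor of the minimum. The guarantee covers very short branches, saturated branches and every mixture of the two.

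The logarithm is not Lipschitz, so applying [3] to the distances of [14] gives no such bound. Our proof has three main steps.

1. We define an anchored distance that is Lipschitz in the frequencies and exactly ultrametric under the model.
2. We show that every ultrametric close to this distance has a topology on which some branch lengths fit well.
3. We show that on a fixed topology, three sums per node determine all quartet probabilities stably. Good lengths can then be found by dynamic programming.

Several ingredients are borrowed. Rooting at a chosen leaf follows [1, 14], and we use [3] as a black box. Ordering items by their total margin is the Borda rule, analyzed for tournaments in [17]. One counting step adapts the charging idea behind the Diaconis–Graham inequality [18], and we compare clades by the transfer distance used in [19]. The closest analogue of our result is for fully observed tree Ising models, in the maximum norm [20].

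## 2 Theoretical results

We first state the main results, then develop the algorithm, and finally apply it to estimation from gene trees.

### 2.1 Fitting the coalescent to quartet frequencies

**Definitions:** Let $\mathcal L$ be a set of $n\ge4$ leaves. A *species tree* $S$ is an unrooted binary tree on $\mathcal L$ with internal branch lengths in $[0,\infty]$. Zero lengths represent polytomies. We write $ab.cd$ for the quartet topology that separates $a,b$ from $c,d$.

A *quartet table* $w$ assigns to every set of four leaves a probability vector on its three topologies. The table predicted by $S$ is $p_S$. A table has *denominator at most $k$* if each vector consists of multiples of $1/j$ for some $j\le k$. Frequencies in $k$ gene trees form such a table, even with missing leaves and polytomies, provided every quartet is resolved in some gene.

For any array, $\|\cdot\|$ is the sum of the absolute values of its entries. A distance matrix has one entry per unordered pair.

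**Theorem 1** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given any quartet table $w$ with denominator at most $k$, the algorithm runs in time polynomial in $n$ and $k$ and returns a species tree $\hat S$ with*
$$\|w-p_{\hat S}\|\le C\min_S\|w-p_S\|.$$

A branch of length $\ell$ is reported through the rational number $e^{-\ell}$. The next theorem shows that some constant loss is unavoidable.

**Theorem 2** *There is a constant $c>1$ such that, unless P = NP, no polynomial-time algorithm achieves the factor $c$ on all tables with denominator at most $3$.*

**Margins:** The *margin* $\theta_w(t)$ of a quartet topology $t$ is $w(t)$ minus the smallest of the three frequencies on the same leaves. Conversely, $w(t)=\theta_w(t)+\frac13(1-\sum_{t'}\theta_w(t'))$, where $t'$ ranges over these three topologies. Hence
$$\tfrac12\|w-w'\|\le\|\theta_w-\theta_{w'}\|\le4\|w-w'\|.\tag{1}$$
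The margins of $p_S$ are $\theta_S(ab.cd)=1-e^{-\ell}$, where $\ell$ is the total length of the branches that separate $a,b$ from $c,d$.

**Anchoring:** Fix an anchor leaf $v$, let $L=\mathcal L-\{v\}$, and root all trees at $v$. A *clade* is the set of leaves below a node; this includes $L$ and the singletons. The remaining clades are *proper*, and they correspond to the internal branches. If the branch above a proper clade $X$ has length $\ell$, put $s_X=e^{-\ell}\in[0,1]$.

We abbreviate $\theta(ab.cv)$ to $\theta(ab|c)$ and call $ab|c$ a *triple*. The norm $\|\cdot\|_v$ sums over triples only. With empty products equal to one,
$$\theta_S(ab|c)=1-\prod\{s_X: a,b\in X,\ c\notin X\}.\tag{2}$$

### 2.2 Stable anchored distance matrices

**Anchored distance:** Let $\theta$ be the margins of any table. For a second anchor $a\in L$ and a leaf $b\in L-\{a\}$, define
$$h_a(b)=\sum_{c\in L-\{a,b\}}\big[\theta(ac|b)-\theta(ab|c)\big]\in(-n,n).$$
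This score measures how far from $a$ the leaf $b$ joins the path between the two anchors. Let $B_a(t)=\{a\}\cup\{b:h_a(b)\le t\}$. For distinct $b,c\in L$, define
$$D_\theta[b,c]=n^2-\sum_{a\in L}\int_{-n}^{n}\frac{\mathbf 1\{b,c\in B_a(t)\}}{|B_a(t)|}\,dt.\tag{3}$$
Each integrand is at most $\frac12$, so the entries are positive. We write $D_S$ when $\theta=\theta_S$.

For a proper clade $X$ of $S$, define
$$u_X=\sum_{c\in L-X}\prod\{s_Y:X\subsetneq Y,\ c\notin Y\},\qquad d_X=\sum_{\{a,b\}\subseteq X}\prod\{s_Y:a,b\in Y\subsetneq X\},$$
$$\lambda_X=(1-s_X)\big(u_X+2d_X/|X|\big).$$
Thus $u_X$ counts leaves above the branch and $d_X$ counts pairs below it, each discounted by its distance from the branch. We use the same definition of $u_X$ for singletons.

**Theorem 3** *(a) For every species tree $S$, the matrix $D_S$ is an ultrametric. There is a constant $\kappa$ such that $D_S[b,c]=\kappa-\sum_{X\ni b,c}\lambda_X$, where $X$ ranges over proper clades.*

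*(b) For the margins $\theta,\theta'$ of any two tables, $\|D_\theta-D_{\theta'}\|\le6\|\theta-\theta'\|_v$.*

A rooted binary tree $T$ on $L$ *refines* an ultrametric $M$ if, for every $t\ge 0$, each class of the equivalence relation $M[b,c]\le t$ is a clade of $T$.

**Theorem 4** *Let $S$ be a species tree, let $M$ be any ultrametric on $L$, and let $T$ refine $M$. There is a species tree $\tilde S$ with rooted topology $T$ such that*
$$\|\theta_S-\theta_{\tilde S}\|_v\le54\,\|M-D_S\|.$$

Theorems 2–4 are proved in Appendix A. Theorem 4 says that good lengths exist on $T$, but it does not find them.

### 2.3 Branch lengths on a fixed topology

**Node sums:** Fix a rooted binary tree $T$ on $L$. Let $P$ be a clade with children $X,Y$ of sizes $x,y$. For any margins $\theta$, define $V_P$ and $\delta_X$ by
$$xy\,V_P=\sum_{a\in X,\ b\in Y,\ c\in L-P}(1-\theta(ab|c)),\qquad xy\,\delta_X=\sum_{\{a,b\}\subseteq X,\ c\in Y}(1-\theta(ab|c)),$$
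and define $\delta_Y$ symmetrically. Let $\Sigma(\theta)$ list the three sums $xyV_P$, $xy\delta_X$, $xy\delta_Y$ for all $P$. Each triple occurs in at most two sums, so
$$\|\Sigma(\theta)-\Sigma(\theta')\|\le2\|\theta-\theta'\|_v.\tag{4}$$

Write $\theta_s$ for the margins (2) of an assignment $s=(s_X)$ on $T$. For these margins, $V_L=0$, singletons have $\delta_X=0$, and $u_X=y+V_P$. For proper clades $X$ and $P$, respectively,
$$V_X=s_X(y+V_P),\qquad \delta_P=s_P\,\frac{x\delta_X+y\delta_Y+xy}{x+y}.\tag{5}$$

Within the model, (4) has a converse, also proved in Appendix A.

**Theorem 5** *For any two assignments $s,s'$ on the same tree $T$,*
$$\|\theta_s-\theta_{s'}\|_v\le10\,\|\Sigma(\theta_s)-\Sigma(\theta_{s'})\|.$$

It therefore suffices to match the node sums, which obey local recurrences.

**Lemma 6** *Given $T$, rational margins $\theta$ and $\eta\in(0,1)$, the function $F(s)=\|\Sigma(\theta_s)-\Sigma(\theta)\|$ can be minimized to additive error $\eta$ in time polynomial in the input size and $1/\eta$.*

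**Proof.** Let $\gamma=1/\lceil6n^4/\eta\rceil$. Round each $s_X$ down to a multiple of $\gamma$, and round down in the same way after each application of (5). Both recurrences are $1$-Lipschitz in the preceding values, in the maximum norm, and $n$-Lipschitz in $s$. Every $V_P$ and $\delta_X$ therefore changes by at most $2n^2\gamma$. Since $\sum_Pxy\le n^2/2$, the objective changes by at most $3n^4\gamma\le\eta/2$. So it suffices to minimize the rounded objective exactly.

All rounded values are multiples of $\gamma$ in $[0,n]$. For each proper clade $P$ and each grid value of $(s_P,V_P,\delta_P)$, store the least total cost of the nodes within $P$. Compute each entry by enumerating the entries of the two children and checking the rounded recurrences. Do the same at the root, with $V_L=0$. All tables have polynomial size. □

### 2.4 Phylogenetic reconstruction using anchored distances

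We use the following theorem of Cohen-Addad et al. [3]. There are an absolute constant $\alpha$ and a deterministic polynomial-time algorithm that, given positive dissimilarities $D$, returns an ultrametric $M$ with $\|M-D\|\le\alpha\|M'-D\|$ for every ultrametric $M'$.

---

**Algorithm 1** The input is a table $w$ with denominator at most $k$. Set $\theta=\theta_w$ and $\eta=1/(80k^3)$. For each anchor $v\in\mathcal L$:

1. Compute $D_\theta$ by (3), fit an ultrametric $M$ to it by [3], and take any $T$ that refines $M$.
2. Compute lengths on $T$ by Lemma 6. Call the resulting species tree $S_v$.
3. If $\|\theta-\theta_{S_v}\|_v<20\eta$, reset each $s_X$ to $1-\theta(ab|c)$, where $a,b$ lie in different children of $X$ and $c$ lies in the sibling of $X$.

Return the tree $S_v$ with the smallest $\|w-p_{S_v}\|$.

---

The last ingredient is that the quartets through one anchor control all the others.

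**Lemma 7** *For any species trees $S,S'$ and any anchor $v$, $\|\theta_S-\theta_{S'}\|\le(n-3)\|\theta_S-\theta_{S'}\|_v$.*

**Proof.** Let $a,b,c,d\in L$. The clades containing $a,b$ form a chain. Those that avoid $c$ form an initial segment of it, as do those that avoid $d$. The same holds with the two pairs exchanged. Hence
$$1-\theta_S(ab.cd)=\big(1-\min\{\theta_S(ab|c),\theta_S(ab|d)\}\big)\big(1-\min\{\theta_S(cd|a),\theta_S(cd|b)\}\big).$$
The right side is $1$-Lipschitz in each of its four arguments. Each triple is used for $n-4$ quartet topologies on $L$, and is itself one quartet topology containing $v$. □

**Proof of Theorem 1.** Let $S^*$ minimize $\|w-p_S\|$. Fix $v$ and put $E_v=\|\theta-\theta_{S^*}\|_v$. By Theorem 3 and [3], $\|M-D_{S^*}\|\le6(\alpha+1)E_v$. Theorem 4 then gives an assignment $\tilde s$ on $T$ with
$$\|\theta-\theta_{\tilde s}\|_v\le\beta E_v,\qquad\beta=324(\alpha+1)+1.$$
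By (4), $F(\tilde s)\le2\beta E_v$. The assignment $s$ found in Step 2 thus satisfies $\|\Sigma(\theta_s)-\Sigma(\theta_{\tilde s})\|\le4\beta E_v+\eta$. Theorem 5 gives
$$\|\theta-\theta_s\|_v\le41\beta E_v+10\eta.$$
If the left side is at least $20\eta$, it is at most $82\beta E_v$.

Otherwise, every triple has error below $1/(4k^3)$, and we claim that Step 3 fits all triples exactly. Triples not displayed by $T$ have $\theta<1/k$, and so $\theta=0$. A displayed triple corresponds by (2) to a chain of consecutive proper clades, and every such chain occurs. Write $z=1-\theta$ for its value. Triples with the same chain have values that differ by less than $k^{-2}$, so the values are equal. If a chain is split in two, the three values satisfy $|z-z_1z_2|<k^{-3}$, so $z=z_1z_2$. This proves the claim.

In both cases, $\|\theta_{S_v}-\theta_{S^*}\|_v\le(82\beta+1)E_v$. Every quartet contains four anchors, so some $v$ has $E_v\le\frac4n\|\theta-\theta_{S^*}\|$. For this $v$, Lemma 7 and (1) give
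$$\|p_{S_v}-p_{S^*}\|\le32(82\beta+1)\|w-p_{S^*}\|.$$
The bound follows with $C=32(82\beta+1)+1$.

The integrals in (3) are finite sums of rational numbers, and $1/\eta$ is polynomial in $k$. Every step therefore takes time polynomial in $n$ and $k$. □

**Using one anchor:** The same calculation shows that a single uniformly random anchor achieves the factor $C$ in expectation. That variant reads only $\binom{n-1}{3}$ quartets.

### 2.5 Coalescent-based species tree estimation

Let $\mathrm{tv}(p,p')=\|p-p'\|/\big(2\binom n4\big)$. This is the total variation distance, averaged over quartets.

**Corollary 8** *Let $k$ true gene trees be drawn independently from any distribution on binary trees on $\mathcal L$, with quartet table $p$. Replace them, in any manner, by binary trees on $\mathcal L$, so that the expected fraction of altered gene tree quartets is at most $\epsilon$. Applied to the resulting frequencies, Algorithm 1 satisfies*
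$$\mathbb E\,\mathrm{tv}(p_{\hat S},p)\le C\min_S\mathrm{tv}(p_S,p)+(C+1)(\epsilon+k^{-1/2}).$$
*Under the multi-species coalescent, the first term is zero.*

**Proof.** On each quartet, the expected sampling error in total variation is at most $\frac12\sum_t\sqrt{p(t)/k}\le k^{-1/2}$. Hence $\mathbb E\,\mathrm{tv}(w,p)\le\epsilon+k^{-1/2}$. Apply Theorem 1 and the triangle inequality. □

Under the coalescent, this also bounds the topological error. A wrongly resolved quartet of true length $\ell$ has total variation error at least $\frac23(1-e^{-\ell})$.

**Optimality of the rate:** Place four clades of nearly equal size around a central branch, and make all other internal branches infinite. Give the central branch $s=\frac12$ or $s=\frac12+\Delta$. The two tables are at distance $\Omega(\Delta)$, for every $n$. A gene tree takes only three values, whose probabilities are bounded away from zero and differ by $O(\Delta)$ between the two models. When $\Delta$ is a small multiple of $k^{-1/2}$, every test between the models errs with constant probability. When $\Delta$ is a small multiple of $\epsilon$, corruption can make the two input distributions identical. Thus every estimator has worst-case expected error $\Omega(\epsilon+k^{-1/2})$.

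The fitted topology also nearly maximizes the quartet score. The *score* of a binary topology is the sum of $w(t)$ over the quartets $t$ that it displays. For complete binary gene trees, this is the objective of ASTRAL divided by $k$.

**Corollary 9** *For every input of Theorem 1, the score of the topology of $\hat S$ is within $C\min_S\|w-p_S\|$ of the maximum score.*

**Proof.** Under $p_{\hat S}$, the topology of $\hat S$ picks a most probable resolution of every quartet. Under $w$, another resolution can gain at most the absolute error on that quartet. Sum over quartets and apply Theorem 1. □

## 3 Discussions and future work

We showed that the multi-species coalescent can be fitted to arbitrary quartet frequencies within a constant factor in total error. Using the numerical predictions of the model therefore need not make a method fragile. With a suitable anchored distance, long branches require neither pseudo-counts nor a consensus step, and gene tree error enters the bound only linearly.

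The result is theoretical, and we have not evaluated the algorithm on data. Our constant is of order $10^6\alpha$, and the running time is a polynomial of high degree. The objective gives equal weight to all quartets, which may be unsuitable when taxon coverage is very uneven. The guarantee concerns predicted probabilities, so it does not promise accurate lengths for saturated branches. It remains open whether a similar guarantee holds for the pseudo-likelihood deviance, or for species networks.

## Appendices

## A Theorem proofs

### Proof of Theorem 3

(a) Fix $a\in L$, and let $\{a\}=X_0\subset X_1\subset\dots\subset X_r=L$ be the clades containing it. Put $n_j=|X_j|-|X_{j-1}|$ and $s_j=s_{X_j}$. By (2), every $b\in X_i-X_{i-1}$ has the score
$$h_i=\sum_{1\le j<i}n_j\Big(1-\prod_{j\le l<i}s_l\Big)-\sum_{j>i}n_j\Big(1-\prod_{i\le l<j}s_l\Big).$$
For $1\le i<r$, subtraction gives
$$h_{i+1}-h_i=(1-s_i)\Big(\sum_{1\le j\le i}n_j\prod_{j\le l<i}s_l+u_{X_i}\Big)\ge0.\tag{6}$$
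Thus every $B_a(t)$ is a clade, and it equals $X_i$ on an interval of length $h_{i+1}-h_i$.

Now fix a proper clade $X$ and add (6) over all $a\in X$. The inner sums add up to $2d_X$, because each pair in $X$ is counted from both of its leaves. After division by $|X|$, the coefficient of $\mathbf 1\{b,c\in X\}$ in (3) is $-\lambda_X$. The clade $L$ contributes a constant, and singletons contribute nothing. The resulting matrix is an ultrametric because all $\lambda_X\ge0$.

(b) For a nonempty set $B$, let $J_B(b,c)=\mathbf 1\{b,c\in B\}/|B|$. Suppose $B\subseteq B'$, with sizes $i\le j$. Summing over all ordered pairs, including the diagonal, gives
$$\sum|J_B-J_{B'}|=i^2\Big(\frac1i-\frac1j\Big)+\frac{j^2-i^2}{j}\le3(j-i).$$
For two sets that contain $a$, pass through their intersection. The sum over unordered pairs of distinct leaves is then at most $\frac32|B\triangle B'|$.

Next, $\int|B_a(t)\triangle B'_a(t)|\,dt=\sum_b|h_a(b)-h'_a(b)|$. Each margin $\theta(ab|c)$ occurs in exactly four scores: $h_a(b)$, $h_b(a)$, $h_a(c)$ and $h_b(c)$. This gives the factor $\frac32\cdot4=6$. □

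### Proof of Theorem 4

We move each branch of $S$, with its length, to the most similar branch of $T$. For a clade $X$ of $S$, let $\tau_X$ be the minimum of $|X\triangle Z|$ over all clades $Z$ of $T$. Let $\varphi(X)$ be a minimizer of smallest size. Put
$$W=\sum_{X\text{ proper}}\lambda_X|X|\tau_X.$$

**Step 1: $W\le2\|M-D_S\|$.** By Theorem 3(a), a proper clade $X$ is a class of the relation $D_S\le t$ for all $t$ in an interval of length $\lambda_X$. For such $t$ and any $b\in X$, the class of $b$ under $M\le t$ is a clade of $T$. It therefore differs from $X$ in at least $\tau_X$ leaves. So the two relations disagree on at least $|X|\tau_X$ ordered pairs whose first entry is in $X$. The classes at a given $t$ are disjoint. Integrating the number of disagreeing ordered pairs over $t$ gives $2\|M-D_S\|$, which proves the bound.

**Step 2: properties of $\varphi$.** Clearly $\tau_L=0$ and $|\tau_X-\tau_Y|\le|X\triangle Y|$. Singletons are clades of $T$, so $\tau_X<|X|$. Equivalently, more than half of $\varphi(X)$ lies in $X$.

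If $X\subset Y$, then $\varphi(X)$ cannot strictly contain $\varphi(Y)$. If it did, the choice of a smallest minimizer would give $|X\triangle\varphi(X)|<|X\triangle\varphi(Y)|$. More than half of $\varphi(X)-\varphi(Y)$ would then lie in $X$, and hence in $Y$. This would make $\varphi(X)$ strictly closer to $Y$ than $\varphi(Y)$ is.

Thus, for $X\subseteq Y$, the set $\varphi(X)$ is either contained in $\varphi(Y)$ or disjoint from it. The maximal sets of the second kind are pairwise disjoint, and more than half of each lies in $Y-\varphi(Y)$. Therefore
$$\Big|\bigcup_{X\subseteq Y}\varphi(X)\Big|\le|\varphi(Y)|+2|Y-\varphi(Y)|=|Y|+\tau_Y.\tag{7}$$

**Step 3: random contraction.** Define $\tilde S$ by $\tilde s_Z=\prod\{s_X:X\text{ proper},\ \varphi(X)=Z\}$ for each proper clade $Z$ of $T$.

Form a random family $\mathcal F$ by keeping each proper clade $X$ of $S$ independently with probability $1-s_X$. A family *resolves* $ab|c$ if one of its sets contains $a,b$ but not $c$. By (2), $\theta_S(ab|c)$ is the probability that $\mathcal F$ resolves $ab|c$. Likewise, $\theta_{\tilde S}(ab|c)$ is the probability that $\varphi(\mathcal F)$ does.

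For $X\in\mathcal F$, let $X^+$ be the smallest member of $\mathcal F\cup\{L\}$ that strictly contains $X$. Divide $X$ into *parts*: the maximal members of $\mathcal F$ strictly inside it, and the remaining single leaves. Let $\bar u_X=|X^+|-|X|$, and let $\bar d_X$ be the number of pairs of leaves in different parts of $X$. Put
$$\bar\lambda_X=\bar u_X+2\bar d_X/|X|,\qquad\bar W=\sum_{X\in\mathcal F}\bar\lambda_X|X|\tau_X.$$
Conditional on $X\in\mathcal F$, the means of $\bar u_X$ and $\bar d_X$ are $u_X$ and $d_X$. Hence $\mathbb E\bar W=W$.

By Step 1, it now suffices to show that, for every $\mathcal F$, at most $27\bar W$ triples are resolved by exactly one of $\mathcal F$ and $\varphi(\mathcal F)$.

**Step 4: lost triples.** Call a triple *lost* if $\mathcal F$ resolves it and $\varphi(\mathcal F)$ does not. Define
$$K(a,b)=\sum_{X\in\mathcal F:\ a,b\in X}\bar\lambda_X,\qquad K'(a,b)=\sum_{X\in\mathcal F:\ a,b\in\varphi(X)}\bar\lambda_X,\qquad\Delta=|K-K'|.$$
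At most $2|X|\tau_X$ pairs lie in exactly one of $X$ and $\varphi(X)$. Thus $\|\Delta\|\le2\bar W$.

Let $ab|c$ be lost. In the smallest member of $\mathcal F$ containing both $a$ and $b$, these leaves lie in different parts. Name them so that the part of $a$ is at least as large as the part of $b$.

Define the *gap* of the triple as the sum of $\bar\lambda_X$ over the members of $\mathcal F$ that contain $a,b$ but not $c$. The gap equals $K(a,b)-K(a,c)$. Because the triple is lost, $K'(a,b)\le K'(a,c)$. So the gap is at most $\Delta(a,b)+\Delta(a,c)$, and one of two cases holds.

*Case 1: the gap is at most $2\Delta(a,b)$.* Fix $\{a,b\}$, and take the triple of this kind with the largest gap. Every eligible $c$ lies in $X^+-X$ for some $X$ that contributes to this gap. Since $\bar u_X\le\bar\lambda_X$, there are at most $2\Delta(a,b)$ choices of $c$.

*Case 2: the gap is at most $2\Delta(a,c)$.* Fix the ordered pair $(a,c)$, and again take the largest gap. For every eligible $b$, the smallest member $X$ containing $a,b$ contributes to this gap. Let $q$ be the size of a largest part of $X$. The leaf $b$ lies neither in the part of $a$ nor in a larger part, so $X$ accounts for at most $|X|-q$ choices of $b$. Also $2\bar d_X\ge|X|(|X|-q)$, so $|X|-q\le\bar\lambda_X$. There are thus at most $2\Delta(a,c)$ choices of $b$.

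In total, at most $2\|\Delta\|+4\|\Delta\|\le12\bar W$ triples are lost.

**Step 5: gained triples.** Let $R$ and $R'$ be the numbers of triples resolved by $\mathcal F$ and by $\varphi(\mathcal F)$. Assigning each triple to the largest set that resolves it gives
$$R=\sum_{Y\in\mathcal F}\binom{|Y|}2\bar u_Y.$$

Consider a pair $\{a,b\}$ contained in some $\varphi(X)$ with $X\in\mathcal F$, and choose $X$ so that $\varphi(X)$ is smallest. The number of leaves $c$ for which $\varphi(\mathcal F)$ resolves $ab|c$ is
$$|L|-|\varphi(X)|\le|L|-|X|+\tau_X=\sum_{Y\in\mathcal F,\ Y\supseteq X}(\bar u_Y+\tau_Y-\tau_{Y^+}).$$
By Step 2, each summand lies in $[0,2\bar u_Y]$. By (7), a given $Y$ is used by at most $\binom{|Y|+\tau_Y}{2}\le\binom{|Y|}2+\frac32|Y|\tau_Y$ pairs. Hence
$$R'\le R+\sum_{Y\in\mathcal F}\binom{|Y|}2(\tau_Y-\tau_{Y^+})+3\sum_{Y\in\mathcal F}|Y|\tau_Y\bar u_Y.$$
Collecting the coefficient of each $\tau_Y$ shows that the middle sum is $\sum_Y\tau_Y\bar d_Y$. Thus $R'-R\le3\bar W$.

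The number of triples resolved by exactly one family is $R'-R$ plus twice the number of lost triples. This is at most $27\bar W$. □

### Proof of Theorem 5

Errors on neighboring branches may cancel, so we cannot bound them one branch at a time. Instead, we carry a potential from the leaves to the root. Primes denote quantities computed from $s'$.

For a clade $X\ne L$, let $A_X$ be the vector indexed by the pairs in $X$, with entries
$$A_X(a,b)=\prod\{s_Z:a,b\in Z\subseteq X\}.$$
If $c$ lies in the sibling of $X$, then $A_X(a,b)=1-\theta_s(ab|c)$. Hence $\|A_X\|=|X|\delta_X$ and $0\le\delta_X\le|X|/2$. Writing $X,Y$ for the children of $P$, with sizes $x,y$, we also have
$$\|\theta_s-\theta_{s'}\|_v=\sum_P\big(y\|A_X-A'_X\|+x\|A_Y-A'_Y\|\big).\tag{8}$$
Let $A_P^-$ be the concatenation of $A_X$, $A_Y$ and $xy$ ones. For proper $P$, we have $A_P=s_PA_P^-$ and $V_P=s_Pu_P$.

**The potential:** Let $A,A'$ be nonnegative vectors on the pairs of a clade of size $j$, and let $U,U'\ge0$. Put $\delta=\|A\|/j$ and $\delta'=\|A'\|/j$. Define
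$$g=\frac{U'+\delta}{U+\delta'},\qquad\omega=\frac{\delta'}{U+\delta'},\qquad Q=U\|A\|,\qquad Q'=U'\|A'\|,$$
$$\Pi=U\|A-gA'\|+\omega|Q-Q'|.$$
Substitution shows that
$$\|UgA'\|=(1-\omega)Q'+\omega Q.\tag{9}$$

Let $\Pi_X^+$ be the potential for $(A,U)=(A_X,u_X)$ and the primed counterparts. Let $\Pi_P^-$ be the potential for $(A,U)=(A_P^-,V_P)$. The denominators are positive, since $u_X\ge1$ and each vector $A_P^-$ contains a one. Singletons have $\Pi_X^+=0$.

**Along a branch:** We show that $\Pi_P^+\le\Pi_P^-$ for proper $P$. The vector $UA$ and the numbers $Q,Q'$ are the same at both ends of the branch. From the lower end to the upper end, $U$ does not decrease and $\delta'$ does not increase. So $\omega^+\le\omega^-$.

At both ends, $UgA'$ is a nonnegative multiple of the same vector. By (9), it changes in norm by $(\omega^--\omega^+)|Q-Q'|$. The first term of $\Pi$ therefore grows by at most this amount, and the second term drops by exactly this amount.

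**At a node:** Write $V=V_P$ and
$$\rho=|V-V'|+|\delta_X-\delta'_X|+|\delta_Y-\delta'_Y|.$$
We show that
$$\Pi_P^-+y\|A_X-A'_X\|+x\|A_Y-A'_Y\|\le\Pi_X^++\Pi_Y^++10xy\rho.\tag{10}$$

Let $g,\omega,Q$ belong to $\Pi_P^-$, and let $g_X,\omega_X,Q_X$ belong to $\Pi_X^+$. Put
$$m=\frac{x\delta_X+y\delta_Y+xy}{x+y},\qquad N=V+m',\qquad N_X=V+y+\delta'_X.$$
Then
$$g-1=\frac{(V'-V)-(m'-m)}{N},\qquad g_X-1=\frac{(V'-V)-(\delta'_X-\delta_X)}{N_X}.$$
Both numerators have absolute value at most $\rho$, and they differ by at most $y\rho/(x+y)$. Moreover,
$$m'-\delta'_X=\frac{y}{x+y}(x+\delta'_Y-\delta'_X)\in[0,y],\tag{11}$$
so $0\le N_X-N\le y$. It follows that
$$|g-g_X|\le\frac{y\rho}{(x+y)N}+\frac{y\rho}{NN_X}.$$
We have $V\le N$, $\|A'_X\|=x\delta'_X$ and $\delta'_X\le\min\{x+y,N_X\}$. These give
$$V|g-g_X|\,\|A'_X\|\le2xy\rho,\qquad y|1-g_X|\,\|A'_X\|\le xy\rho.$$
Since $u_X=V+y$, the triangle inequality yields
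$$V\|A_X-gA'_X\|+y\|A_X-A'_X\|\le u_X\|A_X-g_XA'_X\|+3xy\rho.$$
The same bound holds for $Y$. The block of ones in $A_P^-$ contributes $xyV|1-g|\le xy\rho$. So the norm terms in (10) have an excess of at most $7xy\rho$.

For the remaining terms, put $G_X=x\delta_XV$ and $G_Y=y\delta_YV$. Then
$$Q=G_X+G_Y+xyV,\qquad Q_X=G_X+xy\delta_X.$$
By (11), $\omega=m'/(V+m')\le(\delta'_X+y)/N_X=\omega_X+y/N_X$. Also,
$$|G_X-G'_X|\le x\big(\delta'_X|V-V'|+V|\delta_X-\delta'_X|\big)\le xN_X\rho.$$
Consequently,
$$\omega|G_X-G'_X|\le\omega_X|G_X-G'_X|+xy\rho\le\omega_X|Q_X-Q'_X|+xy|\delta_X-\delta'_X|+xy\rho.$$
Add the same bound for $Y$, and the term $\omega xy|V-V'|\le xy|V-V'|$. This gives
$$\omega|Q-Q'|\le\omega_X|Q_X-Q'_X|+\omega_Y|Q_Y-Q'_Y|+3xy\rho,$$
which completes the proof of (10).

**Summation:** Add (10) over all nodes $P$. The potentials drop out, because $\Pi^+_X\le\Pi^-_X$ for proper clades, $\Pi^+_X=0$ for singletons, and $\Pi^-_L\ge0$. By (8),
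$$\|\theta_s-\theta_{s'}\|_v\le10\sum_Pxy\rho=10\,\|\Sigma(\theta_s)-\Sigma(\theta_{s'})\|.\qquad\square$$

### Proof of Theorem 2

In correlation clustering, the cost of a partition of the vertices of a graph $H$ is the number of edges between classes plus the number of non-edges within classes. For some $c_0>1$, approximating the minimum cost $\mu$ within the factor $c_0$ is NP-hard [21]. We may assume $\mu\ge1$, since $\mu=0$ is easy to recognize.

Let $H$ have $r$ vertices, and let $H_{ab}\in\{0,1\}$ indicate adjacency. Take as leaves the vertices of $H$ and a set $O$ of $m=r^4$ new leaves. Set $w(ab.oo')=1$ whenever $H_{ab}=1$ and $o,o'\in O$. Make $w$ uniform on all other sets of four leaves.

Take an optimal partition. Make each class of size at least two a clade with an infinite branch, and give all other internal branches length zero. The quartets then fall into three groups.

- Those with at most one vertex of $H$ have no error.
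- Those with two vertices have error $\frac43$ if the partition disagrees with $H$ on that pair, and no error otherwise.
- The remaining quartets number at most $r^3m$, and each has error at most $2$.

Therefore
$$\min_S\|w-p_S\|\le\tfrac43\tbinom m2\mu+2r^3m.\tag{12}$$

Conversely, let $S$ be a $c$-approximate solution, where $1<c<\min\{c_0,2\}$. Its error $E$ is $O(r^2m^2)$. For fixed $o,o'\in O$ and $t\in(0,1]$, join $a$ and $b$ when $\theta_S(ab.oo')\ge t$. This relation is transitive, because the branches that separate any one leaf from $\{o,o'\}$ form a path. It thus defines a partition of $H$. Averaged over $t$, the cost of this partition is
$$\sum_{\{a,b\}}|\theta_S(ab.oo')-H_{ab}|.$$
There are polynomially many such partitions. Let $\mu'$ be the least of their costs.

On the leaves $a,b,o,o'$, the error of $S$ is at least
$$\tfrac43\big(|\theta_S(ab.oo')-H_{ab}|-\theta_S(ao.bo')-\theta_S(ao'.bo)\big).$$
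Take a third leaf $o''\in O$. A branch that separates $a,o$ from $b,o'$ has $o''$ on one of its sides, so
$$\theta_S(ao.bo')\le\theta_S(ao.o'o'')+\theta_S(oo''.bo').$$
The table $w$ is uniform on both quartets on the right, so their margins are at most their errors. Averaging over $o''$ shows that all the subtracted terms together are $O(rE/m)=O(r^3m)$. Hence
$$\tfrac43\tbinom m2\mu'\le E+O(r^3m).$$
With (12), this gives $\mu'\le c\mu+O(1/r)$. For all large $r$, this is below $c_0\mu$, which would imply P = NP. □
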